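\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\Act}{\mathbb U}
\newcommand{\E}{\mathbb E}
\newcommand{\sL}{\mathscr L}
\newcommand{\sE}{\mathscr E}
\newcommand{\sW}{\mathscr W}
\newcommand{\sB}{\mathscr B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\nn}{\mathbf n}
\newcommand{\dH}{\,d\mathcal H^{d-1}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title[A zeta correction for sampled controlled diffusions]{A Riemann Zeta Correction in Discrete-Time Approximations of Controlled Diffusions with Discontinuous Optimal Policies}
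\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Markov decision process obtained by holding the action of a controlled diffusion in $\Rd$ fixed over periods of length $h$, and ask what the jumps of the continuous-time optimal policy contribute to its optimal cost. We assume that the data are smooth and bounded, that the noise is uncontrolled and uniformly nondegenerate, and that the optimal policy has locally bounded variation and satisfies a margin condition with exponent larger than $1/2$. We prove that the optimal cost equals $\kappa_0+\kappa_1h+\kappa_\Sigma h^{3/2}+o(h^{3/2})$, where $\kappa_\Sigma$ is $\zeta(3/2)/(4\pi^{3/2})$ times an explicit integral over the jump set of the policy. This holds for the ergodic cost under a Lyapunov condition, and for the discounted cost when the initial law has a bounded density with compact support. The same $h^{3/2}$ term appears when the discrete-time optimal policy is applied to the diffusion, and this policy is within $o(h^{3/2})$ of the best sampled control. Examples show that $\kappa_\Sigma$ can be nonzero and that the expansion can fail at margin exponent $1/2$.
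\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the effect of discontinuities of the optimal policy on the discrete-time approximation of a controlled diffusion, for infinite horizon discounted and ergodic costs.

\subsection{Literature Review}
Markov chain approximation is a classical method in stochastic control \cite{KD}. Pradhan and Y\"uksel \cite{PY} sample the diffusion with period $h$ and freeze the action and the running cost between samples. For both criteria they prove that the optimal costs converge and that the discrete-time optimal policies are near optimal. Their argument replaces the optimal policy by a near optimal Lipschitz one, and their convergence theorem for invariant measures is stated for Lipschitz policies. Optimal policies often jump, for instance when the action enters linearly. The Lipschitz approximation removes the jumps, and so it leaves open how they affect the sampled model.

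Most quantitative work gives upper bounds. For piecewise constant controls of possibly degenerate diffusions, Krylov \cite{Kr} obtained the order $h^{1/6}$, and Jakobsen, Picarelli and Reisinger \cite{JPR} obtained $h^{1/4}$. Error bounds for sampled models are used for learning in \cite{BK,BKPY}. Recent studies of time discretization include \cite{JM} for finite horizon problems and \cite{PZZ} for regularized problems. For controlled jump processes, Zhong \cite{Zh} identifies the coefficient of $h$ in the optimal loss from holding actions fixed. Without control, the Euler scheme with smooth coefficients has an error expansion in integer powers of $h$ \cite{TT}, and rates for discontinuous drifts are given in \cite{BJ}. We know of no earlier result that identifies a term beyond the first order in the optimal cost of a sampled controlled diffusion with a discontinuous optimal policy.

Values of the zeta function are known to arise when a boundary or a maximum is monitored in discrete time. The constant $\zeta(1/2)$ governs the corrections of order $h^{1/2}$ in \cite{Ch,Si,BGK}, and in \cite{GM} for stopped multidimensional diffusions. The value $\zeta(-1/2)$ appears in the variance of the maximum of a Gaussian random walk \cite{JvL}. These results rest on the fluctuation theory of random walks. In our problem the process crosses the surface freely, and the surface is determined by an optimization and need not be smooth.

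We use several known ideas. Perturbed test functions are standard \cite{Ku}. The appearance of $\zeta(-s)$ in the trapezoidal rule for $t^s$ is due to Navot \cite{Na}. The recovery of jumps of BV functions from the short time heat flow and from difference quotients is studied in \cite{MPPP,Po}. Our margin condition is modelled on those used in classification \cite{MT} and in bang-bang control \cite{DH}.

\subsection{Contributions}
Consider $dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t$ with running cost $c$. Let $V$ solve the Hamilton--Jacobi--Bellman (HJB) equation, and put $H=b\cdot\nabla V+c$ and $a=\frac12\sigma\sigma^{\mathsf T}$. Let $v$ be the optimal policy and $m$ its invariant density, or its discounted occupation density. Write $\Sigma$ for the jump set of $v$, $\nn$ for its normal, and $[\,\cdot\,]$ for jumps across it.

We assume smooth bounded data, uniform nondegeneracy, and the bounded variation and margin condition (A4). For the ergodic cost we add the Lyapunov condition of \cite{PY}. For the discounted cost we take an initial law with a bounded, compactly supported density. We prove that the optimal cost of the model of \cite{PY} is $\kappa_0+\kappa_1h+\kappa_\Sigma h^{3/2}+o(h^{3/2})$, where
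\begin{equation}\label{kS}
\kappa_\Sigma=\frac{\zeta(3/2)}{4\pi^{3/2}}\int_\Sigma [b]\cdot[\nabla_xH]\,\sqrt{\nn^{\mathsf T}a\,\nn}\;m\dH
\end{equation}
(Theorems~\ref{TDvalue} and~\ref{TEvalue}). Here $\kappa_0$ is the continuous-time optimal cost. The coefficient $\kappa_1$ is a volume integral of the usual kind, and its formula is the same whether or not $v$ jumps. The term \eqref{kS} is the subject of this paper.

The true cost of the discrete-time optimal policy has the same $h^{3/2}$ term, and this policy is within $o(h^{3/2})$ of the best sampled control (Theorems~\ref{TDnear} and~\ref{TEnear}). Theorem~\ref{TEx} gives an example with $\kappa_\Sigma>0$, in which Richardson extrapolation therefore has order exactly $3/2$. It also shows that the threshold in (A4) is sharp.

The main step is to test the discrete optimality equation with $\frac{hA}{e^{hA}-1}V$, where $A$ is a symmetric operator with the same second order part as the generator. The whole effect of the jumps then becomes the error of a trapezoidal rule for a function that behaves like $\sqrt t$. No coordinates adapted to $\Sigma$ are needed, so corners and junctions are allowed. Our regularity assumptions are stronger than those of \cite{PY}, and we obtain no rate for the remainder.

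\subsection*{Notation}
\begin{itemize}
\item $\jp{x}=(1+|x|^2)^{1/2}$, and $\sB_R$ is the ball of radius $R$ about the origin. We write $\nu(f)=\int f\,d\nu$.
\item $\mathcal C_0$ is the space of continuous functions on $\Rd$ that vanish at infinity. $\mathcal H^{d-1}$ is the Hausdorff measure, and $\zeta$ is the Riemann zeta function.
\item A Borel function $g$ is \emph{tempered} if, for every $p<\infty$, the norm $\|g\|_{L^p(x+\sB_1)}$ grows at most polynomially in $x$.
\item Constants $C,N$ may change from line to line. They do not depend on $h\in(0,\frac12]$, on the action, or on the sampled policy.
\end{itemize}

\section{Description of the problem}
Let $\Act$ be a compact subset of a Euclidean space. The state solves
\begin{equation}\label{SDE}
dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,
\end{equation}
where $W$ is a $d$-dimensional Wiener process and the admissible control $U$ is a nonanticipative $\Act$-valued process. The running cost is $c:\Rd\times\Act\to[0,\infty)$. We put $\sL_uf=\Tr(a\nabla^2f)+b(\cdot,u)\cdot\nabla f$. The following two assumptions are in force throughout.
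\begin{itemize}
\item[(A1)] \emph{Smoothness:} $\sigma,b,c$ are infinitely differentiable in $x$. Each of them, and each of their $x$-derivatives, is bounded and Lipschitz in all its arguments.
\item[(A2)] \emph{Uniform nondegeneracy:} $a(x)\ge\lambda_0I$ for some $\lambda_0>0$ and all $x$.
\end{itemize}

\noindent\textbf{Discounted Cost Criterion:} Fix $\alpha>0$ and an initial law $\nu$ with a bounded, compactly supported density. Let
\[
\cJ_\alpha(\nu,U)=\E_\nu^U\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,dt,\qquad \cJ_\alpha^*(\nu)=\inf_U\cJ_\alpha(\nu,U).
\]
\textbf{Ergodic Cost Criterion:} Let
\[
\sE(x,U)=\limsup_{T\to\infty}\frac1T\E_x^U\int_0^Tc(X_t,U_t)\,dt,\qquad \sE^*=\inf_{x,U}\sE(x,U).
\]
For this criterion we set $\alpha=0$ and $\nu=0$, and we use the following condition.
\begin{itemize}
\item[(A3)] \emph{Stability:} There are $C_0,C_1>0$ and an inf-compact $\cV\in\mathcal C^2(\Rd)$, $\cV\ge1$, such that $\sL_u\cV\le C_0-C_1\cV$ for all $u\in\Act$.
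\end{itemize}

Both criteria lead to the HJB equation
\begin{equation}\label{HJB}
\min_{u\in\Act}\big[\sL_uV+c(\cdot,u)\big]=\alpha V+\rho .
\end{equation}
In the discounted case $\rho=0$, and the value function $V$ is the unique bounded $\mathcal C^2$ solution \cite[Theorem~3.5.6]{ABG}. In the ergodic case there is a unique pair $(V,\rho)$ with $V\in\mathcal C^2$, $V(0)=0$ and $V=o(\cV)$ at infinity, and $\rho=\sE^*$ \cite[Theorems~3.7.11 and~3.7.12]{ABG}. In both cases the optimal cost is $\kappa_0=\rho+\nu(V)$, and every Borel minimizing selector in \eqref{HJB} is an optimal stationary policy.

Fix such a selector $v:\Rd\to\Act$, and let $P_t^v$ be the transition semigroup under $v$. Let $\mu=\int_0^\infty e^{-\alpha t}\nu P_t^v\,dt$ if $\alpha>0$, and let $\mu$ be the invariant probability of $P^v_t$ if $\alpha=0$. Theorem~\ref{Tocc} will show that $\mu$ has a continuous density $m$. Define
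\[
H(x,u)=b(x,u)\cdot\nabla V(x)+c(x,u),\qquad H_*(x)=\min_uH(x,u),\qquad G=H-H_*,
\]
and $M_\epsilon(x)=\max_u\{\epsilon|u-v(x)|-G(x,u)\}\ge0$. Thus
\begin{equation}\label{marg}
\epsilon|u-v(x)|\le G(x,u)+M_\epsilon(x).
\end{equation}
\begin{itemize}
\item[(A4)] \emph{Margin:} $v\in BV_{\rm loc}(\Rd)$, and there is $\gamma\in(\frac12,1]$ such that
\[
\int_{\sB_R}M_\epsilon\,dx\le CR^N\epsilon^{1+\gamma}\qquad\text{for all }R\ge1\text{ and all small }\epsilon>0 .
\]
\end{itemize}
The jump set $\Sigma$ of a $BV_{\rm loc}$ function $v$ is countably rectifiable. It carries a unit normal $\nn$ and one-sided traces $v^\pm$, with $v^+$ on the side to which $\nn$ points. At $\mathcal H^{d-1}$-almost every other point $v$ has an approximate limit \cite[Theorem~3.78]{AFP}. For a function $F(x,u)$ we write $[F](x)=F(x,v^+(x))-F(x,v^-(x))$. This gives a meaning to \eqref{kS}, independently of the orientation.

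\begin{remark}\label{Rmargin}
(i) If the bound in (A4) holds with $\gamma=1$, then $v\in BV_{\rm loc}$ automatically. Indeed, $\nabla_xH$ is Lipschitz in $u$, so for $x,y\in\sB_R$,
\[
G(x,v(y))+G(y,v(x))\le C_R|x-y|\,|v(x)-v(y)|.
\]
With $\epsilon=C_R|x-y|$, \eqref{marg} gives $|v(x)-v(y)|\le\epsilon^{-1}(M_\epsilon(x)+M_\epsilon(y))$. Hence $v(\cdot+z)-v$ is $O(|z|)$ in $L^1_{\rm loc}$.

(ii) Let $\Act=[-1,1]$, and let $b$ and $c$ be affine in $u$. Put $q=\partial_uH$. Then $v=-\operatorname{sgn}q$ where $q\neq0$, and $M_\epsilon\le2(\epsilon-|q|)^+$. So (A4) holds with $\gamma=1$ if, for example, zero is a regular value of $q$ and $|q|$ is bounded away from zero outside a compact set. In that case
\begin{equation}\label{kbb}
\kappa_\Sigma=\frac{\zeta(3/2)}{\pi^{3/2}}\int_{\{q=0\}}(\partial_ub\cdot\nabla q)\sqrt{\nn^{\mathsf T}a\,\nn}\;m\dH .
\end{equation}

(iii) If $G(x,u)\ge\delta|u-v(x)|^2$ for some $\delta>0$, then (A4) holds with $\gamma=1$, $v$ is continuous, and $\kappa_\Sigma=0$.
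\end{remark}

\subsection*{Approximating Controlled Markov Chains}
The discrete-time model is that of \cite{PY}. From the state $x$ and the action $u$, the chain moves to the position at time $h$ of the solution of \eqref{SDE} with $X_0=x$ and $U\equiv u$. The stage cost is $hc(x,u)$ and the discount factor is $e^{-\alpha h}$. Policies may be randomized and may depend on the past. We denote the optimal discounted cost by $\cJ^*_{\alpha,h}(\nu)$, and the optimal average cost per unit of time by $\sE_h^*$.

A policy of the chain defines a \emph{sampled control} for \eqref{SDE}, by holding the $k$th action on $[kh,(k+1)h)$. For a Borel map $v^h:\Rd\to\Act$, we denote by $U^h[v^h]$ the sampled control that holds $v^h(X_{kh})$. Let $Q_t^uf(x)=e^{-\alpha t}\E_xf(X_t)$ under the constant action $u$, and put $\cD_h^u=(Q_h^u-I)/h$. The true cost of a sampled control is the cost of the chain with $c$ replaced by
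\begin{equation}\label{cbar}
\bar c_h(\cdot,u)=\frac1h\int_0^hQ_s^uc(\cdot,u)\,ds=c(\cdot,u)+\frac h2(\sL_u-\alpha)c(\cdot,u)+O(h^2),
\end{equation}
where the remainder is uniform in $(x,u)$. The first order coefficients for $c$ and $\bar c_h$ will be, respectively,
\begin{align}
\kappa_1&=\frac12\int\Big((\sL_u-\alpha)\big(b(\cdot,u)\cdot\nabla V\big)\Big)(x)\Big|_{u=v(x)}\,\mu(dx)+\frac12\nu(H_*),\label{k1}\\
\bar\kappa_1&=\frac12\int\Big((\sL_u-\alpha)H(\cdot,u)\Big)(x)\Big|_{u=v(x)}\,\mu(dx)+\frac12\nu(H_*).\label{k1bar}
\end{align}
Our goals are the following.
\begin{itemize}
\item \emph{Discounted cost:} the expansion of the optimal value (Theorem~\ref{TDvalue}) and near optimality up to $o(h^{3/2})$ among sampled controls (Theorem~\ref{TDnear}).
\item \emph{Ergodic cost:} the same two results (Theorems~\ref{TEvalue} and~\ref{TEnear}) and their sharpness (Theorem~\ref{TEx}).
\end{itemize}

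\section{Supporting Results}
Fix $\theta\in(0,1]$, to be chosen in Sections~\ref{SD} and~\ref{SE}, and let $w=e^{-\theta\jp{x}}$. We write $\|\cdot\|_p$ for the norm of $L^p(w\,dx)$, and $\sW^k$ for the space of functions whose derivatives up to order $k$ lie in $L^2(w\,dx)$. Tempered functions have finite $\|\cdot\|_p$ for all $p<\infty$, and $\mathcal C_c^\infty$ is dense in $\sW^k$. Define
\[
Af=w^{-1}\operatorname{div}(wa\nabla f)=\Tr(a\nabla^2f)+b_0\cdot\nabla f,\qquad
\beta=b-b_0,\qquad B_u=\beta(\cdot,u)\cdot\nabla-\alpha .
\]
Then $b_0$ and all its derivatives are bounded, and $\sL_u-\alpha=A+B_u$.

We recall two standard facts. First, $A$ is self-adjoint and nonpositive in $L^2(w\,dx)$, and $(1-A)^{k/2}$ is an isomorphism from $\sW^k$ onto $L^2(w\,dx)$. This is elliptic regularity after conjugation by $w^{1/2}$. The semigroup $S_t=e^{tA}$ is Markov and preserves $w\,dx$.

Second, the parametrix construction \cite[Chapters~1 and~9]{Fr} gives the following bounds on the kernel $k_t(x,y)$ of $S_t$ with respect to $dy$. There is $\Lambda>0$ such that, with $\Gamma_t$ the centered Gaussian density of covariance $\Lambda tI$,
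\begin{equation}\label{Gauss}
|\partial_x^i\partial_y^jk_t(x,y)|\le Ct^{-(|i|+|j|)/2}\,\Gamma_t(x-y),\qquad
|k_t(x,y)-\bar k_t(x,y)|\le C\sqrt t\,\Gamma_t(x-y)
\end{equation}
for $0<t\le2$ and $|i|+|j|\le5$. Here $\bar k_t(x,\cdot)$ is the Gaussian density with mean $x$ and covariance $2ta(x)$. The kernel of $Q_t^u$ is also bounded by $C\Gamma_t(x-y)$. Since $w(x+z)\le e^{\theta|z|}w(x)$, convolution with $\Gamma_t$ is bounded for $\|\cdot\|_p$, uniformly in $t\le2$.

\begin{theorem}\label{Tdens}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] For any admissible control, any initial law $\mu_0$ and $0<t\le2$, the variable $X_t$ has a density $p_t\le C\,\Gamma_t*\mu_0$. If $\mu_0$ has a density bounded by $D$, then $|p_t(y)-p_t(y')|\le CDt^{-1/4}|y-y'|^{1/2}$.
\item[(ii)] If $g$ is tempered, then
\begin{equation}\label{poly}
P_t^v|g|(x)\le C(1+t^{-1/2})(\jp{x}+t)^N,\qquad t>0 .
\end{equation}
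For $\lambda>0$, the function $z=\int_0^\infty e^{-\lambda t}P_t^vg\,dt$ solves $(\sL_v-\lambda)z+g=0$ almost everywhere, and $z,\nabla z,\nabla^2z$ are tempered.
\end{itemize}
\end{theorem}
\begin{proof}
(i) It\^o's formula for $S_{t-s}f(X_s)$, with $f\in\mathcal C_c^\infty$, shows that $X_t$ has the density
\begin{equation}\label{Duh}
p_t(y)=\int k_t(x,y)\,\mu_0(dx)+\int_0^t\E\big[\beta(X_s,U_s)\cdot\nabla_xk_{t-s}(X_s,y)\big]\,ds .
\end{equation}
Hence $p_t\le C\Gamma_t*\mu_0+C\int_0^t(t-s)^{-1/2}\Gamma_{t-s}*p_s\,ds$. Iterate this inequality, using $\Gamma_t*\Gamma_s=\Gamma_{t+s}$. The $j$-fold time integral is at most $C^j/\sqrt{j!}$, so the series converges and the remainder tends to zero in $L^1(dx)$. This proves the first bound. For $|i|\le1$, \eqref{Gauss} gives
\[
\int|\partial_x^ik_t(x,y)-\partial_x^ik_t(x,y')|\,dx\le Ct^{-|i|/2}\min\{1,t^{-1/2}|y-y'|\}\le Ct^{-|i|/2-1/4}|y-y'|^{1/2}.
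\]
Inserting this and $p_s\le CD$ in \eqref{Duh} proves the second bound.

(ii) For $t\le1$, \eqref{poly} follows from (i) and H\"older's inequality with an exponent $p>d$. For $t>1$, use the case $t=1$ and $\E_x\jp{X_{t-1}}^N\le C(\jp{x}+t)^N$. For bounded $g$ the resolvent equation holds in $W^{2,p}_{\rm loc}$ for all $p<\infty$ \cite[Section~A.3]{ABG}. The general case follows by truncating $g$, using \eqref{poly} and the interior $W^{2,p}$ estimate \cite[Theorem~9.11]{GT}. The same estimate shows that the derivatives are tempered.
\end{proof}

We now introduce the test functions. For $s\ge0$ let $\omega(s)=\frac12\{s\}(1-\{s\})$, where $\{s\}$ is the fractional part. For $z\le0$ let
\begin{equation}\label{chi}
\chi(z)=\frac1{e^z-1}-\frac1z+\frac12=-\int_0^\infty\omega(s)\,z^2e^{sz}\,ds,\qquad\chi(0)=0 .
\end{equation}
The second equality is the error formula of the trapezoidal rule for $s\mapsto e^{sz}$. Since $\omega(s)\le\min\{s/2,1/8\}$, we have $|\chi(z)|\le\min\{1,|z|\}$. By the spectral theorem we may define, on $\sW^2$,
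\begin{equation}\label{Todd}
T_h=\frac{hA}{e^{hA}-1}=I-\frac h2A+h\chi(hA)A,\qquad\text{so that}\qquad S_hT_h=T_h+hA .
\end{equation}
Put $\varepsilon_h(\varphi)=\|\min\{1,-hA\}\varphi\|_2$. Since $h^{-1}\min\{1,h\lambda\}^2\le\lambda$ for $\lambda\ge0$, dominated convergence gives
\begin{equation}\label{eps}
\varepsilon_h(\varphi)=o(h^{1/2})\qquad\text{for }\varphi\in\sW^1 .
\end{equation}
For a function $F(x,u)$ that is continuous in $u$, we write $\|F\|_*=\|\sup_u|F(\cdot,u)|\|_2$.

\begin{theorem}\label{Tcons}
Assume (A1) and (A2). As $h\to0$, the following hold.
\begin{itemize}
\item[(i)] If $f\in\sW^2$, then $\|\cD_h^uT_hf-(\sL_u-\alpha)f\|_*=o(h^{1/2})$.
\item[(ii)] If $f\in\sW^3$, then
\[
\Big\|\cD_h^uT_hf-(\sL_u-\alpha)f-\frac h2(\sL_u-\alpha)B_uf-hB_u\chi(hA)Af\Big\|_*=o(h^{3/2}).
\]
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Step-1:} The third order terms cancel in $K_u=(A+B_u)B_u-B_uA$. So $K_u$ is a second order operator whose coefficients have bounded derivatives, uniformly in $u$. Let $f\in\mathcal C_c^\infty$ and $g_s=S_sT_hf$. These functions lie in every $\sW^k$, so all their derivatives are $O(w^{-1/2})$, uniformly in $s\in[0,h]$. We compute
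\[
\frac d{ds}\,Q^u_{h-s}(g_s+sB_ug_s)=-s\,Q^u_{h-s}K_ug_s .
\]
Integrating over $[0,h]$ and using $g_h-g_0=hAf$ gives the exact identity
\begin{equation}\label{exact}
\cD_h^uT_hf=Af+B_ug_h+\frac1h\int_0^hs\,Q^u_{h-s}K_ug_s\,ds .
\end{equation}

\textbf{Step-2:} Since $1\le y/(1-e^{-y})\le1+y$ for $y>0$, we have
\begin{equation}\label{mult}
s\Big|e^{-s\lambda}\frac{h\lambda}{1-e^{-h\lambda}}-1\Big|\le s(1-e^{-s\lambda})+hs\lambda e^{-s\lambda}\le2h\min\{1,h\lambda\}
\end{equation}
for $0<s\le h$ and $\lambda>0$. The Gaussian bound gives $\|Q_t^uK_u\varphi\|_*\le C\|\varphi\|_{\sW^2}$. Write
\[
Q^u_{h-s}K_ug_s-K_uf=Q^u_{h-s}K_u(g_s-f)+(Q^u_{h-s}-I)K_uf .
\]
Then \eqref{exact} and \eqref{mult} yield
\begin{equation}\label{consb}
\Big\|\cD_h^uT_hf-Af-B_uS_hT_hf-\frac h2K_uf\Big\|_*\le Ch\,\varepsilon_h((1-A)f)+h\sup_{t\le h}\|(Q_t^u-I)K_uf\|_* .
\end{equation}
For fixed $h$ both sides are continuous in $f\in\sW^2$, so \eqref{consb} holds on $\sW^2$. Its right side is then $O(h)$. By \eqref{mult} with $s=h$ and by \eqref{eps},
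\[
\|S_hT_hf-f\|_{\sW^1}\le C\varepsilon_h((1-A)^{1/2}f)=o(h^{1/2}).
\]
This proves (i).

\textbf{Step-3:} For $\varphi\in\mathcal C_c^\infty$ we have
\[
|(Q_t^u-I)\varphi(x)|\le\alpha t|\varphi(x)|+C\int\Gamma_t(z)\,|z|\int_0^1|\nabla\varphi(x+rz)|\,dr\,dz .
\]
Taking $\varphi=K_uf$ gives $\|(Q_t^u-I)K_uf\|_*\le C\sqrt t\,\|f\|_{\sW^3}$. For $f\in\mathcal C_c^\infty$ the left side is $O(t)$, by It\^o's formula. By density it is $o(\sqrt t)$ for every $f\in\sW^3$. Together with \eqref{eps}, this shows that the right side of \eqref{consb} is $o(h^{3/2})$ for $f\in\sW^3$. Finally, $S_hT_hf=f+\frac h2Af+h\chi(hA)Af$ and $B_uA+K_u=(\sL_u-\alpha)B_u$. This proves (ii).
\end{proof}

For $f=V$, the last term in Theorem~\ref{Tcons}(ii) carries the effect of the jumps. Put
\[
\phi=AV,\qquad\psi_h=\chi(hA)\phi,\qquad\beta_v(x)=\beta(x,v(x)).
\]

\begin{theorem}\label{Tlayer}
Assume (A1) and (A2), and let $V$ have polynomial growth. Then the derivatives of $V$ up to order three are tempered, and the following hold.
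\begin{itemize}
\item[(i)] $\|\psi_h\|_2=o(h^{1/2})$ and $\|\nabla\psi_h\|_1\le Ch^{1/2}$. Moreover, $|\nabla\psi_h|\le C\jp{x}^N\log(1/h)+r_h$ with $\|r_h\|_1\le Ch$.
\item[(ii)] If $v\in BV_{\rm loc}$, then for every $\eta\in\mathcal C_0$,
\[
\lim_{h\to0}h^{-1/2}\int\eta\,\beta_v\cdot\nabla\psi_h\,w\,dx=\frac{\zeta(3/2)}{4\pi^{3/2}}\int_\Sigma\eta\,[b]\cdot[\nabla_xH]\sqrt{\nn^{\mathsf T}a\,\nn}\;w\dH ,
\]
and the last integral converges absolutely.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Step-1:} We use the interior estimates of \cite[Chapters~6 and~9]{GT} on unit balls. All the resulting bounds grow polynomially with the center. The $W^{2,p}$ estimate for $(\sL_v-\alpha)V=\rho-c(\cdot,v)$ bounds a H\"older norm of $\nabla V$, and hence of $H_*$. The Schauder estimate for $\Tr(a\nabla^2V)=\rho+\alpha V-H_*$ then bounds $\nabla^2V$. The right side of this equation is therefore locally Lipschitz, and $\nabla^3V$ is tempered. In particular $V\in\sW^3$. With $z_0=\alpha V+b_0\cdot\nabla V\in\sW^2$, we have
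\begin{equation}\label{phi}
\phi=\rho+z_0-H_*,\qquad\nabla\phi(x)=\nabla z_0(x)-\nabla_xH(x,v(x))\quad\text{a.e.}
\end{equation}
The second identity holds because $H(\cdot,v(x))-H_*$ is minimal at $x$.

\textbf{Step-2:} Let $J=1+\sum_{j=0}^3|\nabla^jV|$. Then $|AH(\cdot,u)|\le CJ$, so that
\[
S_tH_*\le S_tH(\cdot,u)\le H(\cdot,u)+C\int_0^tS_sJ\,ds\quad\text{a.e.}
\]
Taking the infimum over a countable dense set of actions gives $\|(S_tH_*-H_*)^+\|_1\le Ct$. As $\int(S_tH_*-H_*)\,w\,dx=0$, the negative part obeys the same bound. Thus $\|S_t\phi-\phi\|_1\le Ct$. Applying $S_s$, dividing by $t$ and letting $t\to0$ gives $\|AS_s\phi\|_1\le C$ for all $s>0$. We deduce that
\begin{equation}\label{L1}
\|\nabla A^kS_t\phi\|_1\le Ct^{1/2-k},\qquad t>0,\quad k=1,2,3 .
\end{equation}
For $t\le1$, write the function as $\nabla A^{k-1}S_{t/2}(AS_{t/2}\phi)$ and use \eqref{Gauss}. For $t\ge1$, the left side is at most $C\|(-A)^{k+1/2}S_t\phi\|_2\le Ct^{-k-1/2}$.

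\textbf{Step-3:} Since $\phi\in\sW^1$, \eqref{eps} gives $\|\psi_h\|_2=o(h^{1/2})$. By \eqref{chi},
\begin{equation}\label{psirep}
\nabla\psi_h=-h^2\int_0^\infty\omega(s)\,\nabla A^2S_{sh}\phi\,ds .
\end{equation}
By \eqref{L1} this integral converges absolutely for $\|\cdot\|_1$, with norm at most $Ch^{1/2}\int_0^\infty\omega(s)s^{-3/2}ds$. The ranges $s<h$ and $s>1/h$ contribute at most $Ch$. For $t\le1$,
\[
|\nabla A^2S_t\phi(x)|=\Big|\int\nabla_xA_x^2k_t(x,y)\,(\phi(y)-\phi(x))\,dy\Big|\le Ct^{-2}\jp{x}^N .
\]
Hence the range $h\le s\le1/h$ contributes at most $C\jp{x}^N\log(1/h)$ pointwise. This proves (i).

\textbf{Step-4:} Define
\[
\Theta(t)=\int\eta\,\beta_v\cdot\nabla(\phi-S_t\phi)\,w\,dx,\qquad
\Theta_0=-\frac1{\sqrt\pi}\int_\Sigma\eta\,[b]\cdot[\nabla_xH]\sqrt{\nn^{\mathsf T}a\,\nn}\;w\dH .
\]
We claim that $t^{-1/2}\Theta(t)\to\Theta_0$ as $t\to0$. By \eqref{L1} with $k=1$, the measures $t^{-1/2}\beta_v\cdot\nabla(\phi-S_t\phi)\,w\,dx$ have bounded total variation. It is therefore enough to prove the claim for $\eta\in\mathcal C_c^\infty$. This will also show that the limit measure is finite, which is the asserted absolute convergence.

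Choose $\xi\in\mathcal C_c^\infty$ equal to one near the support of $\eta$. By \eqref{Gauss}, replacing $\phi$ by $\varphi=\xi\phi$ changes $\Theta(t)$ by $O(t)$. The operator $\partial_iA-A\partial_i$ has order two, so
\[
\|\partial_iS_t\varphi-S_t\partial_i\varphi\|_2=\Big\|\int_0^tS_{t-s}(\partial_iA-A\partial_i)S_s\varphi\,ds\Big\|_2\le C\int_0^t\|S_s\varphi\|_{\sW^2}\,ds=o(\sqrt t).
\]
Here we used that $\sqrt s\,\|S_s\varphi\|_{\sW^2}\to0$ for $\varphi\in\sW^1$, by the spectral theorem. Thus
\[
\Theta(t)=\sum_i\int\eta\,\beta_v^i\,(I-S_t)\partial_i\varphi\;w\,dx+o(\sqrt t).
\]
By \eqref{phi}, $\eta\beta_v^i$ and $\partial_i\varphi$ are sums of products of a continuous, compactly supported $W^{1,1}$ function with a bounded Lipschitz function of $(x,v(x))$. So they are bounded $BV$ functions, and up to an $\mathcal H^{d-1}$-null set they jump only on $\Sigma$. On the support of $\eta$ their jumps are $\eta[b^i]$ and $-[\partial_{x_i}H]$. The claim now follows from Theorem~\ref{Theat} in the Appendix.

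\textbf{Step-5:} Let $\Theta_h(s)=h^{-1/2}\Theta(hs)$. By \eqref{psirep},
\[
h^{-1/2}\int\eta\,\beta_v\cdot\nabla\psi_h\,w\,dx=\int_0^\infty\omega(s)\,\Theta_h''(s)\,ds .
\]
We have $\Theta_h(s)\to\Theta_0\sqrt s$ by Step-4, and $|\Theta_h^{(k)}(s)|\le Cs^{1/2-k}$ for $k\le3$ by \eqref{L1}. By the Arzel\`a--Ascoli theorem the convergence holds in $\mathcal C^2_{\rm loc}(0,\infty)$. By dominated convergence the limit in (ii) is
\[
-\frac{\Theta_0}4\int_0^\infty\omega(s)s^{-3/2}\,ds=-\frac{\Theta_0}2\int_0^\infty\Big(\frac12-\{s\}\Big)s^{-1/2}\,ds=\Theta_0\,\zeta(-1/2).
\]
The last equality is the formula $\zeta(z)=z\int_0^\infty(\frac12-\{s\})s^{-z-1}ds$, valid for $-1<z<0$ \cite[Section~2.1]{Ti}. The functional equation gives $\zeta(-1/2)=-\zeta(3/2)/(4\pi)$, which proves (ii).
\end{proof}

Now let $(v^h)$ be a family of Borel maps from $\Rd$ to $\Act$, and let $X$ be driven by $U^h[v^h]$. If $\alpha>0$, let $\mu_h=h\sum_{k\ge0}e^{-\alpha kh}\operatorname{Law}(X_{kh})$, with $X_0\sim\nu$. If $\alpha=0$, let $\mu_h$ be the invariant probability of the chain $(X_{kh})$. Sections~\ref{SD} and~\ref{SE} will verify the following two properties, for a suitable $\theta$.
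\begin{itemize}
\item[(C1)] $V$ has polynomial growth. For every tempered $g$ there are a constant $\rho_g$, which is zero if $\alpha>0$, and a function $z$ with $z,\nabla z,\nabla^2z$ tempered, such that
\[
(\sL_v-\alpha)z+g=\rho_g,\qquad\rho_g+\nu(z)=\mu(g).
\]
\item[(C2)] For every family $(v^h)$, the measure $\mu_h$ has a density $m_h\le Cw^2$. Every sequence $h\to0$ has a subsequence along which $m_h$ converges uniformly to a continuous function.
\end{itemize}
By telescoping if $\alpha>0$, and by invariance if $\alpha=0$, we have
\begin{equation}\label{bal}
\int(\cD_h^{v^h(x)}f)(x)\,m_h(x)\,dx=-\nu(f)
\end{equation}
for bounded Borel $f$. Under (C2), monotone convergence extends \eqref{bal} to all $f\in L^2(w\,dx)$.

\begin{theorem}\label{Tocc}
Assume (A1), (A2), (C1) and (C2). Then $\mu$ has a continuous density $m\le Cw^2$, and
\begin{equation}\label{balc}
\int(\sL_v-\alpha)z\;m\,dx=-\nu(z),\qquad z\in\sW^2 .
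\end{equation}
Along any sequence $h\to0$ on which $\int|v^h-v|\,m_h\,dx\to0$, we have $\sup_x|m_h-m|/w\to0$.
\end{theorem}
\begin{proof}
Take such a sequence, and let $\bar m$ be a subsequential limit given by (C2). For $z\in\mathcal C_c^\infty$ we have $\cD_h^uz=(\sL_u-\alpha)z+O(h)$ uniformly, and $\sL_uz$ is Lipschitz in $u$. Hence \eqref{bal} gives \eqref{balc} for $\bar m$ and $z\in\mathcal C_c^\infty$, and by density for $z\in\sW^2$. If $\alpha=0$, we also have $\int\bar m\,dx=1$.

Given $g\in\mathcal C_c$, take $z$ from (C1). Then $\int g\bar m\,dx=\rho_g+\nu(z)=\mu(g)$, so $\bar m$ is the continuous density of $\mu$. The choice $v^h=v$ proves the first assertion. The second follows from the uniqueness of the limit and from $|m_h-m|/w\le Cw$.
\end{proof}

The next theorem expands the cost of an arbitrary family of stationary policies.

\begin{theorem}\label{Tcore}
Assume (A1), (A2), (A4), (C1) and (C2). Let $(c^h,\kappa)$ be either $(c,\kappa_1)$ or $(\bar c_h,\bar\kappa_1)$. For a family $(v^h)$ put
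\[
D_h=\int c^h(x,v^h(x))\,m_h\,dx-\kappa_0-\kappa h-\kappa_\Sigma h^{3/2},\qquad
\cG_h=\int G(x,v^h(x))\,m_h\,dx\ge0 .
\]
Then the integral \eqref{kS} converges absolutely, and $|D_h-\cG_h|\le\frac34\cG_h+o(h^{3/2})$.
\end{theorem}
\begin{proof}
\textbf{Step-1:} By \eqref{cbar}, $c^h=c+hc_1+O(h^2)$, with $c_1=0$ or $c_1=\frac12(\sL_u-\alpha)c(\cdot,u)$. Put
\[
F(\cdot,u)=\tfrac12(\sL_u-\alpha)B_uV+c_1(\cdot,u).
\]
Both $|F(x,u)|$ and the Lipschitz constant of $F(x,\cdot)$ are at most $CJ(x)$, where $J=1+\sum_{j=0}^3|\nabla^jV|$ is tempered. Let $(\rho_1,V_1)$ be the pair given by (C1) for $g=F(\cdot,v(\cdot))$, and let
\[
\Phi_h=T_h(V+hV_1)\in L^2(w\,dx).
\]
Apply Theorem~\ref{Tcons}(ii) to $V$ and Theorem~\ref{Tcons}(i) to $V_1$. Use also $(\sL_u-\alpha)V+c=\rho+G$ and $\|\psi_h\|_2=o(h^{1/2})$. We obtain
\begin{equation}\label{resid}
\cD_h^u\Phi_h+c^h=\rho+h\rho_1+h\,\beta_v\cdot\nabla\psi_h+G+h\Delta_h+R_h,\qquad\|R_h\|_*=o(h^{3/2}),
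\end{equation}
where
\[
\Delta_h(x,u)=F(x,u)-F(x,v(x))+\big(b(x,u)-b(x,v(x))\big)\cdot\nabla(V_1+\psi_h)(x).
\]

\textbf{Step-2:} We have $|\Delta_h|\le E_h|u-v|$ with $E_h=C(J+|\nabla V_1|+|\nabla\psi_h|)$. By Theorem~\ref{Tlayer}(i), $E_h\le Y\log(1/h)+Cr_h$ for a fixed tempered function $Y$. Choose $\delta>0$ with $(1-\delta)(1+\gamma)>3/2$, which is possible because $\gamma>1/2$. For $p$ large,
\[
\|(E_h-h^{-\delta})^+\|_1\le C\|r_h\|_1+h^{\delta(p-1)}\log^p(1/h)\,\|Y\|_p^p=O(h).
\]
By \eqref{marg} with $\epsilon=2h^{1-\delta}$,
\begin{equation}\label{absorb}
h|\Delta_h|\le\tfrac12G+e_h,\qquad e_h=\tfrac12M_{2h^{1-\delta}}+Ch\,(E_h-h^{-\delta})^+ .
\end{equation}
Assumption (A4) gives $\|M_\epsilon\|_1\le C\epsilon^{1+\gamma}$. Therefore $\|e_h\|_1=o(h^{3/2})$.

\textbf{Step-3:} We have $|\nu(f)|\le C\|f\|_2$ and $\|T_hV_1-V_1\|_2\le h\|AV_1\|_2$. With \eqref{Todd} and Theorem~\ref{Tlayer}(i), this gives
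\[
\nu(\Phi_h)=\nu(V)+h\big(\nu(V_1)-\tfrac12\nu(\phi)\big)+o(h^{3/2}).
\]
By (C1), $\rho_1+\nu(V_1)=\mu(F(\cdot,v))$. In the definition of $F$ we have $B_uV=b(\cdot,u)\cdot\nabla V-z_0$. By \eqref{balc}, the term with $z_0$ contributes $\frac12\nu(z_0)$ to $\mu(F(\cdot,v))$. Since one of $\rho$ and $\nu$ vanishes, \eqref{phi} gives $\nu(z_0-\phi)=\nu(H_*)$. Comparing with \eqref{k1} and \eqref{k1bar}, we find
\begin{equation}\label{first}
\rho+h\rho_1+\nu(\Phi_h)=\kappa_0+\kappa h+o(h^{3/2}).
\end{equation}

\textbf{Step-4:} The function $\eta=m/w$ belongs to $\mathcal C_0$. So Theorem~\ref{Tlayer} shows that \eqref{kS} converges absolutely, and that
\[
\Big|h\int\beta_v\cdot\nabla\psi_h\,m_h\,dx-\kappa_\Sigma h^{3/2}\Big|\le Ch^{3/2}d_h+o(h^{3/2}),\qquad d_h=\sup_x\frac{|m_h-m|}{w}\le C .
\]
Put $u=v^h(x)$ in \eqref{resid} and integrate against $m_h\le Cw$. The constant $\rho+h\rho_1$ is unchanged, because either it vanishes or $\mu_h$ is a probability. By \eqref{bal}, \eqref{absorb} and \eqref{first},
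\[
|D_h-\cG_h|\le\tfrac12\cG_h+Ch^{3/2}d_h+o(h^{3/2}).
\]
Along a sequence on which $\cG_h$ is bounded away from zero, $Ch^{3/2}d_h\le\frac14\cG_h$ eventually. Along a sequence on which $\cG_h\to0$, \eqref{marg} gives
\[
\int|v^h-v|\,m_h\,dx\le\epsilon^{-1}\cG_h+C\epsilon^\gamma\qquad\text{for all small }\epsilon>0 .
\]
The left side then tends to zero, so $d_h\to0$ by Theorem~\ref{Tocc}. Every sequence has a subsequence of one of these two types, and the theorem follows.
\end{proof}

\section{Analysis of Discounted Cost Criterion}\label{SD}
In this section $\alpha>0$, $\nu$ has a bounded density $p_0$ with compact support, and no stability condition is imposed.

\begin{theorem}\label{TDver}
Assume (A1) and (A2). If $\theta$ is small enough, then (C1) and (C2) hold for the discounted problem.
\end{theorem}
\begin{proof}
The function $V$ is bounded, so (C1) follows from Theorem~\ref{Tdens}(ii) with $\lambda=\alpha$.

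We have $\sL_uw^{-2}\le C\theta w^{-2}$ with $C$ independent of $\theta\le1$. Choose $\theta$ with $C\theta\le\alpha/2$. Then $\E_\nu w^{-2}(X_t)\le Ce^{\alpha t/2}$ under every admissible control. For every probability $\mu_0$ and $1\le t\le2$,
\begin{equation}\label{tail}
\Gamma_t*\mu_0(y)\le C\int e^{-2\theta|x-y|}\,\mu_0(dx)\le Cw^2(y)\,\mu_0(w^{-2}).
\end{equation}
Also $\Gamma_t*p_0\le Cw^2$ for $t\le1$. Apply Theorem~\ref{Tdens}(i) on $[0,t]$ if $t\le1$, and on $[t-1,t]$ otherwise. It follows that $p_t\le Ce^{\alpha t/2}w^2$, and then that the $\frac12$-H\"older constant of $p_t$ is at most $Ce^{\alpha t/2}(t\wedge1)^{-1/4}$. Hence $m_h=h\sum_{k\ge0}e^{-\alpha kh}p_{kh}\le Cw^2$, and the functions $m_h-hp_0$ are uniformly H\"older continuous. The Arzel\`a--Ascoli theorem gives (C2).
\end{proof}

The transition kernel of the chain is weakly continuous in $(x,u)$. By the Gaussian bound it is also setwise continuous. Since $\Act$ is compact, every bounded continuous stage cost admits a deterministic stationary policy that is discount optimal from all initial states \cite[Theorem~4.2.3]{HL1}. Let $v^{h*}$ be any such policy for the stage cost $hc$.

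\begin{theorem}\label{TDvalue}
Assume (A1), (A2) and (A4), and let $\nu$ have a bounded density with compact support. Then, with $\kappa_1$ and $\kappa_\Sigma$ given by \eqref{k1} and \eqref{kS},
\[
\cJ^*_{\alpha,h}(\nu)=\cJ^*_\alpha(\nu)+\kappa_1h+\kappa_\Sigma h^{3/2}+o(h^{3/2}).
\]
\end{theorem}
\begin{proof}
The cost of $v^h$ in the chain is $\int c(x,v^h(x))\,m_h\,dx$. We apply Theorem~\ref{Tcore} with $c^h=c$. For $v^h=v$ we have $\cG_h=0$, and hence $D_h=o(h^{3/2})$. For $v^h=v^{h*}$ the cost is no larger, so that
\[
\tfrac14\cG_h-o(h^{3/2})\le D_h\le o(h^{3/2}).
\]
Thus the family $(v^{h*})$ satisfies $\cG_h=o(h^{3/2})$ and $D_h=o(h^{3/2})$.
\end{proof}

We next apply the discrete-time optimal policy to the diffusion.

\begin{theorem}\label{TDnear}
Under the assumptions of Theorem~\ref{TDvalue}, each of
\[
\cJ_\alpha(\nu,U^h[v^{h*}]),\qquad\cJ_\alpha(\nu,U^h[v]),\qquad\inf\{\cJ_\alpha(\nu,U):U\text{ sampled with period }h\}
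\]
equals $\cJ^*_\alpha(\nu)+\bar\kappa_1h+\kappa_\Sigma h^{3/2}+o(h^{3/2})$.
\end{theorem}
\begin{proof}
The quantity $\cG_h$ does not depend on the choice of $c^h$. It is zero for $v$, and it is $o(h^{3/2})$ for $v^{h*}$ by the preceding proof. So Theorem~\ref{Tcore} with $c^h=\bar c_h$ gives the first two expansions. The infimum is the optimal cost of the chain with the bounded continuous stage cost $h\bar c_h$. The preceding proof applies to this stage cost as well.
\end{proof}

\section{Analysis of Ergodic Cost}\label{SE}
In this section $\alpha=0$ and (A3) holds. Under every admissible control,
\begin{equation}\label{Lyap}
\E_x\cV(X_t)\le C_0/C_1+e^{-C_1t}\cV(x).
\end{equation}
We recall some consequences of \eqref{Lyap} and nondegeneracy; see also \cite[Section~5]{PY}. By \cite[Theorem~5.2]{DMT}, there is $\varkappa>0$ such that
\begin{equation}\label{geom}
|P_t^vf-\mu(f)|\le Ce^{-\varkappa t}\,\cV\,\sup|f/\cV|\qquad\text{for Borel }f .
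\end{equation}
For fixed $h$, the transition densities of the chain are bounded below on compact sets, uniformly in the action. So under each stationary policy $v^h$ the chain converges in total variation to a unique invariant probability $\mu_h$, and $\mu_h(\cV)\le C_0/C_1$. Moreover, for each bounded continuous stage cost, some deterministic stationary policy is average optimal among all policies and from all initial states \cite[Chapter~10]{HL2}. Let $v^{h*}$ be any such policy for the stage cost $hc$.

\begin{theorem}\label{TEver}
Assume (A1)--(A3). If $\theta$ is small enough, then (C1) and (C2) hold for the ergodic problem.
\end{theorem}
\begin{proof}
\textbf{Step-1:} Outside some ball we have $\sL_u\cV\le-\frac{C_1}2\cV$. Let $\tau$ be the hitting time of this ball under $v$. The supermartingale inequality gives $\cV(x)\ge e^{C_1t/2}\,\mathbb P_x(\tau>t)$. Take $t=|x|/(4+4\sup|b|)$. As $\sigma$ is bounded, Doob's inequality gives $\mathbb P_x(\tau>t)\ge\frac12$ for large $|x|$. Hence $w^{-2}\le C\cV$ if $\theta$ is small. Fix such a $\theta$.

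\textbf{Step-2:} Start the process from $\mu_h$, and choose a multiple $t$ of $h$ in $[1,2]$. Then $X_t$ has law $\mu_h$. Theorem~\ref{Tdens}(i) and \eqref{tail} give $m_h\le Cw^2\mu_h(\cV)\le Cw^2$. The second bound in Theorem~\ref{Tdens}(i) then shows that the $m_h$ are uniformly H\"older continuous. This proves (C2).

\textbf{Step-3:} The operator $\sL_v$ can be written in divergence form with a bounded drift. By the parabolic Harnack inequality \cite{AS}, nonnegative solutions of $\partial_ty=\sL_vy$ on $(0,3)\times\Rd$ satisfy $y(1,x)\le e^{C\jp{x}^2}y(2,0)$. Apply this to $P_t^vf$ with $0\le f\in\mathcal C_c^\infty$, and let $f\uparrow\cV$. By \eqref{Lyap} we get $P_1^v\cV\le Ce^{C\jp{x}^2}$.

Let $g$ be tempered. By \eqref{poly} and Step-1, $P_1^v|g|\le C\cV$. In particular $\rho_g=\mu(g)$ is finite. Apply \eqref{geom} to $P_1^vg$, and then apply $P_1^v$ to both sides. This gives
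\[
|P^v_{t+2}g(x)-\rho_g|\le Ce^{C\jp{x}^2-\varkappa t}.
\]
We use this bound for $t\ge C\jp{x}^2/\varkappa$, and \eqref{poly} at earlier times. It follows that $\int_0^\infty|P_t^vg-\rho_g|\,dt$ has polynomial growth. Apply Theorem~\ref{Tdens}(ii) to $g-\rho_g$ and let $\lambda\to0$, using the interior $W^{2,p}$ estimate. The limit $z=\int_0^\infty(P_t^vg-\rho_g)\,dt$ has the properties required in (C1).

Finally, take $g=c(\cdot,v(\cdot))$, for which $\rho_g=\rho$. Since $V=o(\cV)$, It\^o's formula and localization give $V-P_t^vV=\int_0^t(P_s^vg-\rho)\,ds$. Letting $t\to\infty$ and using \eqref{geom}, we obtain $V=z+\mu(V)$. So $V$ has polynomial growth.
\end{proof}

\begin{theorem}\label{TEvalue}
Assume (A1)--(A4). Then, with $\kappa_1$ and $\kappa_\Sigma$ given by \eqref{k1} and \eqref{kS},
\[
\sE_h^*=\sE^*+\kappa_1h+\kappa_\Sigma h^{3/2}+o(h^{3/2}).
\]
\end{theorem}
\begin{proof}
The average cost of $v^h$ per unit of time is $\int c(x,v^h(x))\,m_h\,dx$. By Theorem~\ref{TEver}, Theorem~\ref{Tcore} applies. For $v^h=v$ it gives $D_h=o(h^{3/2})$. For $v^h=v^{h*}$, optimality then gives $\frac14\cG_h-o(h^{3/2})\le D_h\le o(h^{3/2})$. Hence both $\cG_h$ and $D_h$ are $o(h^{3/2})$ for $v^{h*}$.
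\end{proof}

\begin{theorem}\label{TEnear}
Assume (A1)--(A4). For every $x\in\Rd$, each of
\[
\sE(x,U^h[v^{h*}]),\qquad\sE(x,U^h[v]),\qquad\inf\{\sE(x,U):U\text{ sampled with period }h\}
\]
equals $\sE^*+\bar\kappa_1h+\kappa_\Sigma h^{3/2}+o(h^{3/2})$.
\end{theorem}
\begin{proof}
We have $\sE(x,U^h[v^h])=\int\bar c_h(y,v^h(y))\,m_h(y)\,dy$. Both $v$ and $v^{h*}$ satisfy $\cG_h=o(h^{3/2})$, so Theorem~\ref{Tcore} with $c^h=\bar c_h$ gives the first two expansions. For the third, repeat the preceding proof with a stationary policy that is optimal for the stage cost $h\bar c_h$.
\end{proof}

The last theorem shows that the $h^{3/2}$ term does occur, and that (A4) cannot be extended to $\gamma=1/2$.

\begin{theorem}\label{TEx}
Let $d=1$, $\Act=[-1,1]$, $b(x,u)=u-2\tanh x$ and $\sigma=\sqrt2$.
\begin{itemize}
\item[(i)] For $c(x,u)=\tanh^2x$, Assumptions (A1)--(A4) hold, and
\[
\sE^*=\frac{3\pi-8}{6(\pi-2)},\qquad\kappa_\Sigma=\frac{(3\pi-8)\,\zeta(3/2)}{6\pi^{3/2}(\pi-2)^2}>0 .
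\]
In particular, $2\sE^*_{h/2}-\sE^*_h-\sE^*\sim(2^{-1/2}-1)\kappa_\Sigma h^{3/2}$.
\item[(ii)] There is a cost for which (A1)--(A3) hold, $v$ is constant, the bound in (A4) holds with $\gamma=1/2$, and $\kappa_1=\kappa_\Sigma=0$, but $\limsup_{h\to0}h^{-3/2}(\sE_h^*-\sE^*)<0$.
\end{itemize}
\end{theorem}
\begin{proof}
Here $a=1$, and (A3) holds with $\cV=\cosh(x/2)$.

(i) Put $m=(\pi-2)^{-1}e^{-|x|}\cosh^{-2}x$ and $\rho=\int m\tanh^2x\,dx$. Since
\[
\int_0^\infty e^{-x}\cosh^{-2}x\,dx=\frac\pi2-1,\qquad\int_0^\infty e^{-x}\cosh^{-4}x\,dx=\frac\pi4-\frac13,
\]
$m$ is a probability density and $\rho=(3\pi-8)/(6(\pi-2))$. Let $V$ be the even function with $V(0)=0$ and
\[
V'(x)=\frac1{m(x)}\int_x^\infty(\tanh^2y-\rho)\,m(y)\,dy,\qquad x\ge0 .
\]
Then $V'(0)=0$ and $V''(0)=\rho$. Also $V'>0$ on $(0,\infty)$, because $\tanh^2$ increases there, and $V'(x)\to(1-\rho)/3>0$ as $x\to\infty$. Differentiating gives $V''-2V'\tanh x-|V'|+\tanh^2x=\rho$, which is \eqref{HJB}. So $v=-\operatorname{sgn}x$, and $m$ is its invariant density. Remark~\ref{Rmargin}(ii) applies with $q=V'$, and \eqref{kbb} gives $\kappa_\Sigma=\pi^{-3/2}\zeta(3/2)\,\rho\,m(0)$.

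(ii) Take $V\in\mathcal C_c^\infty$ with $V=-x^3/6$ near zero. Put $c=\rho-\sL_uV+(1+u)\tanh^2x$, with $\rho$ so large that $c\ge0$. Then \eqref{HJB} holds with $v\equiv-1$, and $M_\epsilon=2(\epsilon-\tanh^2x)^+$ has integral $O(\epsilon^{3/2})$. We have $\Sigma=\emptyset$, and $\kappa_1=0$ by \eqref{balc}. For $\Phi=V-\frac h2\sL_{-1}V$, Taylor's formula for $Q_h^u$ gives, uniformly in $(x,u)$,
\[
\cD_h^u\Phi+c-\rho=(1+u)\Big(\tanh^2x+\frac h2\sL_uV'\Big)+O(h^2).
\]
Near zero, $\sL_uV'=-1+O(|x|)$. Let $v^h=1$ on $\{|x|\le\sqrt h/2\}$ and $v^h=-1$ elsewhere. At $u=v^h(x)$ and for small $h$, the right side is at most $-h/4$ on this interval, and it is $O(h^2)$ outside. Theorem~\ref{Tocc}, which does not use (A4), shows that $m_h\to m$ uniformly. Here $m$ is proportional to $e^{-x}\cosh^{-2}x$. By \eqref{bal},
\[
\sE_h^*-\rho\le-\tfrac14m(0)\,h^{3/2}+o(h^{3/2}).\qedhere
\]
\end{proof}

\section{Appendix}
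We prove the formula used in Step-4 of Theorem~\ref{Tlayer}. It is a variable coefficient version of results in \cite{MPPP,Po}.

\begin{theorem}\label{Theat}
Assume (A1) and (A2). Let $f,g\in BV(\Rd)$ be bounded and compactly supported, with jump sets $J_f,J_g$. Let $[f],[g]$ be their jumps with respect to a common normal $\nn$. Then
\[
\lim_{t\to0}\frac1{\sqrt t}\int f\,(g-S_tg)\,w\,dx=\frac1{\sqrt\pi}\int_{J_f\cap J_g}[f][g]\sqrt{\nn^{\mathsf T}a\,\nn}\;w\dH .
\]
\end{theorem}
\begin{proof}
Both sides are symmetric and bilinear, so we may take $g=f$.

\textbf{Step-1:} We have
\begin{equation}\label{dom}
\int|f(x+z)-f(x)|^2\,dx\le2|z|\,\sup|f|\;|Df|(\Rd).
\end{equation}
We claim that, for bounded continuous $\eta$ and $z\in\Rd$,
\begin{equation}\label{slice}
\lim_{\epsilon\to0}\frac1\epsilon\int\eta(x)\,|f(x+\epsilon z)-f(x)|^2\,dx=\int_{J_f}\eta\,[f]^2\,|z\cdot\nn|\dH .
\end{equation}
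By homogeneity we may take $|z|=1$. For $d=1$ and $z=1$, the expression under the limit equals
\[
\iint\Big(\frac1\epsilon\int\eta(x)\,\mathbf 1\{s,s'\in(x,x+\epsilon]\}\,dx\Big)\,Df(ds)\,Df(ds').
\]
The bracket is bounded and tends to $\eta(s)\mathbf 1\{s=s'\}$. So the limit is $\sum_s\eta(s)[f](s)^2$.

For $d>1$ we use the slicing theorem \cite[Theorems~3.103 and~3.108]{AFP}. It says that the restriction of $f$ to almost every line parallel to $z$ is of bounded variation, and that these variations are integrable over the lines. It also says that the restriction jumps exactly at the points of $J_f$ on the line, by $\pm[f]$. Apply the one-dimensional result on each line, with \eqref{dom} for domination. The area formula turns the integral of the sums over the lines into the right side of \eqref{slice}.

\textbf{Step-2:} Since $S_t$ is symmetric and Markov,
\[
\int f\,(f-S_tf)\,w\,dx=\frac12\iint|f(y)-f(x)|^2\,k_t(x,y)\,w(x)\,dy\,dx .
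\]
By \eqref{Gauss} and \eqref{dom}, replacing $k_t$ by $\bar k_t$ changes this by $O(t)$. Substitute $y=x+\sqrt t\,z$, and apply \eqref{slice} with $\epsilon=\sqrt t$ and $\eta(x)=w(x)\bar k_1(x,x+z)$. By \eqref{dom} we may pass to the limit under the integral in $z$. The limit is
\[
\frac12\int_{J_f}[f]^2\Big(\int|z\cdot\nn|\,\bar k_1(x,x+z)\,dz\Big)w\dH .
\]
The inner integral is the first absolute moment of a centered Gaussian variable with variance $2\nn^{\mathsf T}a\,\nn$, which is $2\sqrt{\nn^{\mathsf T}a\,\nn/\pi}$.
\end{proof}

\end{document}
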